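# Learning the Positions in CountSketch with the Optimal Competitive Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-based sketching replaces the random matrix of a sketching algorithm by a sparse matrix trained on past inputs. Existing training procedures, including those that choose the positions of the non-zero entries, have no guarantee relative to the best sketch for a general input distribution. We give a polynomial-time procedure with such a guarantee, for least squares regression and for noise-stable low-rank approximation. On every distribution, it learns a sketch with $m$ rows and $s$ non-zero entries per column whose loss is within a factor $O(1+r/(s\log m))$ of the best sketch with $r$ rows, dense or sparse. For rank-$k$ problems, $m$ need only be slightly larger than $k^2+s$. The number of training matrices depends on the target loss but not on the dimensions of the input.

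This ratio is optimal. The lower bound is unconditional against dense competitors. Against the best CountSketch, it holds for polynomial-time learners under the planted sparse vector hypothesis. Learning only the values loses a further factor of $\log m$, and oblivious sketching and row sampling have unbounded ratio.

## 1 Introduction

Indyk, Vakilian and Yuan [IVY19] proposed training the sparse matrix $S$ that a sketching algorithm uses to compress its input $A$ to $SA$. They kept the random positions of a CountSketch [CW13] and fitted the values by gradient descent. Li, Lin, Liu, Vakilian and Woodruff [LLL+23] showed experimentally that the error falls further when the positions are learned too.

The theory of these methods is much weaker than their performance. In [LLL+23], greedy search is analyzed on two specific distributions. Their guarantee for inner-product hashing assumes that the training and test inputs have similar ridge leverage scores, and it comes from an appended row-sampling matrix. None of their results compares the learned sketch with the best sketch for the distribution. Bartlett, Indyk and Wagner [BIW22] bound the sample complexity of empirical risk minimization, and point out that efficient training is an open problem.

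An example shows what is at stake. Suppose that the top $k$ left singular vectors of every input lie in one unknown, generic, $r$-dimensional subspace of $\mathbb R^n$. A dense sketch with $r$ rows can capture all the energy of this subspace. A random sketch with $m$ rows captures about an $m/n$ fraction, and there are no heavy rows for sampling to exploit. We show that the best CountSketch captures a $\Theta((\log m)/r)$ fraction, as long as this is at most one and $n$ is large. We also show that this example is the worst case for learning.

**The Learned Sketch Paradigm.** Inputs are drawn from an unknown distribution $\mathcal D$. The learner sees $N$ samples and outputs one sketch $S$, which is then applied to fresh inputs. We compare its loss $\mathcal L(S,A)$ with that of a competitor $S^*$, which has $r$ rows and is chosen with full knowledge of $\mathcal D$. The factor lost is the *competitive ratio*.

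**Our Results.** We give what is, to our knowledge, the first efficient sketch learner with a dimension-independent competitive ratio on every distribution (Theorem 3.1). It outputs a sketch with $m$ rows and $s$ non-zero entries per column, and its ratio is
$$O(\rho),\qquad \rho=1+\frac{r}{s\log m}.$$
For failure probability $\delta$, it requires $m\gtrsim(k^2/\delta+s)^{1+\alpha}$, where $\alpha>0$ is any constant. To compete at loss level $t$, it uses $O(rt^2/\delta)$ training matrices, whatever their dimensions and condition numbers. In the example above, $O(r/\delta)$ samples give a CountSketch with spectral error $O(\sqrt\rho)\,\sigma_{k+1}(A)$.

We prove matching lower bounds (Theorem 6.2).

| Sketch with $m$ rows | Ratio against the best $r$-row sketch |
|---|---|
| Oblivious, dense or sparse | $\Omega(n/m)$ |
| Learned row sampling | $\Omega(n/(m\log n))$ |
| $s$ non-zeros per column, values learned | $\Omega(r/s)$ |
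| $s$ non-zeros per column, positions and values learned | $\Theta(1+r/(s\log m))$ |

Learning the positions therefore saves a factor of $\log m$ over learning the values alone. The ratio remains optimal when the competitor is itself a CountSketch, provided that the learner is efficient and planted sparse vectors are hard to detect (Theorem 6.4). Under this hypothesis, taking $r=m$ and $s=1$ shows that the best $m$-row CountSketch can be efficiently approximated to a factor $\Theta(m/\log m)$ and no better.

For low-rank approximation, our loss requires the competitor to keep working when the tail of the input is replaced by other noise of the same spectral norm. We do not compete with sketches that exploit the exact direction of the tail. For a low-rank signal plus Gaussian noise, our loss is equivalent to the ordinary recovery error (Lemma 2.2). The regression losses need no such qualification.

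**Additional Related Work.** Few-shot algorithms with guarantees on the training input appear in [IWW21], and generalization bounds for learned sparsity patterns in [SO23]. The $\Omega(ns)$ sample lower bound of [BIW22] concerns learning to small additive error, so it is consistent with our result. The limits of oblivious sketches are studied in [DL19, EW26].

Our proof combines several known ideas.

- Boullé and Townsend [BT22] analyze dense Gaussian sketches with a given covariance. We learn the covariance and make the sketch sparse.
- Our relaxation uses the A- and E-criteria of experimental design [Puk93]. Rounding algorithms in that area select rows for a single instance [ALSW17, NST19].
- We solve the relaxation by online gradient descent [Zin03], over a set familiar from stochastic PCA [ACS13].
- Our rounding uses heavy-row isolation and the hashing of similar rows together, both from [LLL+23]. It also uses Gaussian rounding in the spirit of [FJ97], unbiased quantization as in [AGL+17], and a second moment analysis as in [NN13].
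- The $\log m$ in our lower bound parallels the bounds on the Fisher information of a quantized sample in [BHO20].

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $[A]_k$ for a fixed rank-$k$ truncated SVD of $A$. The orthogonal projection onto the row space of $S$ is $P_S$. An *$(m,s)$-sketch* has at most $m$ rows and at most $s$ non-zero entries per column, where $m\ge2$ and $s\le m$. A CountSketch has $s=1$. The letters $c,C$ denote positive absolute constants, and a subscript shows any dependence on a parameter.

Each problem has two losses, indexed by $\bullet\in\{2,F\}$. We put $w=1$ when $\bullet=2$ and $w=k$ when $\bullet=F$.

**Regression.** Here $A\in\mathbb R^{n\times k}$ has rank $k<n$, and $\hat x$ minimizes $\|P_S(Ax-b)\|$. This is sketch-and-solve after the rows of $S$ have been orthonormalized offline, which for a CountSketch only rescales them. The losses are the worst-case approximation factor and the prediction error:
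$$\mathcal L_2(S,A)=\sup_{b\notin\operatorname{col}(A)}\frac{\|A\hat x-b\|^2}{\min_x\|Ax-b\|^2},\qquad \mathcal L_F(S,A)=\mathop{\mathbf E}_{b\sim\mathcal N(Ax_0,I)}\|A(\hat x-x_0)\|^2 .$$
Both are infinite if $SA$ has rank less than $k$.

**Low-rank approximation (LRA).** Here $A\in\mathbb R^{n\times d}$, with $d\ge2k$ and $\sigma_{k+1}=\sigma_{k+1}(A)>0$. As in [IVY19], the algorithm returns $\mathsf{ALG}(S,A)=[AP_{SA}]_k$. The loss is the amount of signal that the sketch misses, in units of the noise level:
$$\mathcal L_\bullet(S,A)=\frac1{\sigma_{k+1}^2}\ \sup_{\|E\|\le\sigma_{k+1}}\big\|[A]_k\,(I-P_{S([A]_k+E)})\big\|_\bullet^2 .$$
It controls the usual errors (see Appendix A.1):
$$\begin{aligned}\|A-\mathsf{ALG}(S,A)\|^2&\le(2+\mathcal L_2)\,\sigma_{k+1}^2,\\ \|A-\mathsf{ALG}(S,A)\|_F^2&\le\|A-[A]_k\|_F^2+\mathcal L_F\,\sigma_{k+1}^2 .\end{aligned}\tag{2.1}$$

**The information matrix.** For regression, let $U$ be an orthonormal basis of $\operatorname{col}(A)$ and let $\Lambda=0$. For LRA, write $[A]_k=U\Sigma V^\top$ and let $\Lambda=\sigma_{k+1}^2\Sigma^{-2}$. For $M\succeq0$, define
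$$H(M,A)=\Lambda+U^\top MU,\qquad \Phi_2(H)=\|H^{-1}\|,\qquad \Phi_F(H)=\operatorname{tr}H^{-1},$$
with $\Phi=\infty$ for singular $H$. From now on, $\mathcal L$ is any of the four losses and $\Phi$ is the matching function.

**Lemma 2.1.** *For every $S$ and $A$, we have $\Phi(H(P_S,A))\le\mathcal L(S,A)\le2\,\Phi(H(P_S,A))$.*

Since $H(P_S,A)\preceq2I$, every loss is at least $w/2$. The next lemma shows that typical noise attains the supremum in the LRA loss, up to constants.

**Lemma 2.2.** *Let $A=X+E\in\mathbb R^{n\times d}$, where $X$ has rank $k$, $E$ has i.i.d. $\mathcal N(0,1/d)$ entries, $k<n\le d$ and $k\le cd$. Fix $S$ with at most $cd$ rows. With probability $1-Ce^{-cd}$,*
$$\mathcal L_\bullet(S,A)+w=\Theta\big(\|X-\mathsf{ALG}(S,A)\|_\bullet^2+w\big).$$

**Probabilistic tools.** Let $G$ be a $p\times q$ standard Gaussian matrix. We use the following standard facts [DS01, HMT11].

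- For fixed $Q$, we have $\mathbf E\|GQ\|\le\|Q\|_F+\sqrt p\,\|Q\|$.
- If $p\ge q$, then $\mathbf E\,\sigma_{\min}(G)\ge\sqrt p-\sqrt q$.
- A 1-Lipschitz function of $G$ has variance at most 1. Each of its one-sided deviations by $x$ from the mean has probability at most $e^{-x^2/2}$.

We also use the matrix Chernoff bound [Tro12]. If $X_i$ are independent $p\times p$ matrices with $0\preceq X_i\preceq LI$, then with probability at least $1-\delta$,
$$\Big\|\sum_i X_i\Big\|\le2\Big\|\sum_i\mathbf EX_i\Big\|+L\log(p/\delta).\tag{2.2}$$

## 3 Description of Our Approach

By Lemma 2.1, the quality of a sketch is determined by $P_S$ up to a factor of 2. If $S$ has $r$ rows, then $P_S$ lies in the convex set
$$\mathcal M_r=\{M:\ 0\preceq M\preceq I,\ \operatorname{tr}M\le r\}.$$

**Stage 1: Learning a Covariance.** We find $M\in\mathcal M_r$ that is nearly as good as every $r$-row sketch (Section 4).

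**Stage 2: Choosing Positions and Values.** We round $M$ to an $(m,s)$-sketch that satisfies $P_S\succeq\Omega(1/\rho)\,M$ on any fixed $k$-dimensional subspace, with high probability (Section 5).

**Theorem 3.1 (Main theorem).** *Fix $\alpha>0$. Let $k,r,s$ be positive integers, $t>0$, $\delta\in(0,1/2)$, and*
$$m\ge C_\alpha(k^2/\delta+s)^{1+\alpha},\qquad N=\lceil16rt^2/\delta\rceil,\qquad\rho=1+\frac r{s\log m}.$$
*For each of the two guarantees below, there is a polynomial-time algorithm that takes $N$ samples from an arbitrary distribution $\mathcal D$ and outputs an $(m,s)$-sketch $S$. For every $S^*\in\mathbb R^{r\times n}$, it satisfies*

1. $\Pr[\mathcal L(S,A)>C_\alpha\rho\,t]\ \le\ 2\Pr[\mathcal L(S^*,A)>t]+\delta$;
2. $\mathbf E\min\{\mathcal L(S,A),t\}\ \le\ C_\alpha\rho\,\big(\mathbf E\min\{\mathcal L(S^*,A),t\}+\delta t\big)$.

*The randomness is over the samples, the algorithm and a fresh $A\sim\mathcal D$.*

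For LRA, the loss never exceeds $\|[A]_k\|_\bullet^2/\sigma_{k+1}^2$. If $t>2$ bounds this quantity and $\delta=1/t$, then the second guarantee gives $\mathbf E\,\mathcal L(S,A)=O_\alpha(\rho)\,\mathbf E\,\mathcal L(S^*,A)$.

**Worst-Case Guarantees.** Appending rows to $S$ can only increase $P_S$ and $P_{SA}$. As in [IVY19], we may therefore append a classical sketch to protect against inputs that do not come from $\mathcal D$.

## 4 Sketch Learning: The Covariance

The function $\Phi$ is unbounded, so we work with its reciprocal $\varphi=1/\Phi$. For $H\succeq0$, define $W(H)$ as follows. If $\bullet=F$ and $H$ is invertible, let $W(H)=H^{-2}/(\operatorname{tr}H^{-1})^2$. Otherwise let $W(H)=vv^\top$, where $v$ is a unit eigenvector for the smallest eigenvalue of $H$.

The matrix $W(H)$ is a supergradient of $\varphi$ and has Frobenius norm at most 1. This is why neither the dimension nor the condition number enters the sample complexity.

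Let $\psi:[0,\infty)\to[0,\infty)$ be convex, non-increasing and differentiable, with $(\psi')^2\le\beta\psi$. Define $F(M)=\mathbf E_{A\sim\mathcal D}\,\psi(\varphi(H(M,A)))$.

> **Algorithm 1: Covariance learning**
>
> **Input:** training matrices $A_1,\dots,A_N$; parameters $r,\psi,\beta$.
>
> 1. Set $M_1=0$.
> 2. For $j=1,\dots,N$, let $H_j=H(M_j,A_j)$, and let $U_j$ be the basis $U$ of $A_j$. Put $\nabla_j=\psi'(\varphi(H_j))\,U_jW(H_j)U_j^\top$. Let $M_{j+1}$ be the Frobenius projection of $M_j-\nabla_j/(2\beta)$ onto $\mathcal M_r$.
> 3. Return $\bar M=\frac1N\sum_{j\le N}M_j$.

**Lemma 4.1.** *For every $M^*\in\mathcal M_r$, we have $\mathbf E\,F(\bar M)\le\frac43\big(F(M^*)+\beta r/N\big)$.*

The proof is in Appendix A.3.

## 5 Sketch Learning: Positions and Values

Write $M=Q^\top Q$. Let $q_i$ be the $i$-th column of $Q$, and let $\tau_i=\|q_i\|^2$. A dense Gaussian sketch with covariance $M$ would have $Gq_i$ as its $i$-th column.

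We start from a sparser version, in which each column has $s$ randomly placed blocks of $\ell\approx\log m$ Gaussian values. We round each block without bias to a scalar times a lattice point. Only $8^\ell$ lattice points can occur, so *the lattice point can serve as a position and the scalar as a value*. One non-zero entry then does the work of $\ell$ entries.

> **Algorithm 2: Position and value selection**
>
> **Input:** $M=Q^\top Q\in\mathcal M_r$; parameters $m,s,k,\delta$.
>
> 1. Set $T=\max\{2,\lceil3600k^2/(\delta s)\rceil\}$, $\ \ell=\lfloor\log_8(m/(2sT))\rfloor$ and $\nu=2r/m$.
> 2. Call $i$ *heavy* if $\tau_i>\nu$ and *light* if $0<\tau_i\le\nu$. For each heavy $i$, add the row $e_i^\top$ to $S$.
> 3. For each $a\in[s]$ and $b\in[T]$, draw a standard Gaussian matrix $G_{a,b}$ with $\ell$ rows.
> 4. Independently for each light $i$ and each $a\in[s]$:
>    - Draw $b\in[T]$ uniformly. Put $y=G_{a,b}\,q_i$ and $v=\sqrt{\tau_i+\|y\|^2/\ell}$.
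>    - Round each coordinate of $y/v$ independently and without bias to one of the two adjacent **odd** integers. Call the resulting vector $z$.
>    - In column $i$ of $S$, put the value $v$ in the row indexed by $(a,b,z)$.
> 5. Return $S$.

**Theorem 5.1.** *Let $\delta\in(0,1/2)$ and $m\ge C_\alpha(k^2/\delta+s)^{1+\alpha}$. Algorithm 2 returns an $(m,s)$-sketch. For every fixed $U\in\mathbb R^{n\times k}$, with probability at least $1-4\delta$,*
$$U^\top P_SU\ \succeq\ \frac{c_\alpha}{\rho}\;U^\top MU .$$

The bound has no additive error, so it also covers directions on which $M$ is very small. Rounding to odd integers gives every column a deterministic lower bound on its norm, which protects the large coordinates of the test subspace. Theorem 5.1 is proved in Appendix A.4, and Theorem 3.1 in Appendix A.5.

**Time Complexity.** Projection onto $\mathcal M_r$ replaces each eigenvalue $\lambda$ by $\min\{1,(\lambda-\mu)_+\}$, using the least $\mu\ge0$ that makes the trace at most $r$. Thus $M_j$ has rank at most $jk$ and can be stored in factored form. Training costs $N$ truncated SVDs and $(n+m)\operatorname{poly}(N,k,s,\log m)$ further arithmetic operations. Applying the learned sketch takes $O(s\cdot\operatorname{nnz}(A))$ time.

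## 6 Sketch Learning: Lower Bounds

Our hard distributions formalize the example in the introduction. For a subspace $\mathcal E\subseteq\mathbb R^n$ with orthogonal projection $P_{\mathcal E}$, let $U$ be a uniformly random orthonormal $k$-frame in $\mathcal E$. The distribution $\mathcal D_{\mathcal E}$ outputs $A=U$ for regression and $A=[\sqrt n\,U,\ I_n]$ for LRA.

**Lemma 6.1.** *Let $\mathcal E$ be a uniformly random $R$-dimensional subspace, with $n\ge16Rm^s$. With probability at least $1-2e^{-n/32}$, every $(m,s)$-sketch satisfies*
$$\operatorname{tr}(P_SP_{\mathcal E})\le80\,s\log m .$$
*If the allowed positions are fixed before $\mathcal E$ is drawn, the bound improves to $40s$, simultaneously for all choices of values.*

**Theorem 6.2.** *Let $r\ge k$, let $n\ge16rm^s$, and let $\mathcal E$ be a uniformly random $r$-dimensional subspace. Some $r$-row sketch has loss at most $2w$ on every input from $\mathcal D_{\mathcal E}$.*

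*With probability $1-O(1/n)$ over $\mathcal E$, every sketch of the following types, even if chosen with knowledge of $\mathcal E$, has the stated loss with probability at least $0.9$ over $A$:*

1. *$\Omega(wr/(s\log m))$, for an $(m,s)$-sketch;*
2. *$\Omega(wr/s)$, for an $(m,s)$-sketch whose positions were fixed in advance;*
3. *$\Omega(wn/(m\log n))$, for a sketch that selects and rescales $m$ rows.*

*An $m$-row sketch drawn independently of $\mathcal E$ has loss $\Omega(wn/m)$ with probability at least $0.8$.*

For $s=1$ and $k\ge2$, the number of rows in Theorem 3.1 is also optimal, up to the exponent $\alpha$. To see this, take regression on $k$ distinct random columns of $I_n$. A $k$-row Vandermonde sketch always has finite loss. A CountSketch has infinite loss whenever two of the chosen coordinates collide. For large $n$, the birthday bound therefore forces $m=\Omega(k^2/\delta)$.

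**Competing with the Best CountSketch.** If the competitor is sparse, a learner with unlimited time and samples can search for it. The obstacle is now computational. Call a vector *$p$-sparse Gaussian* if its entries are independent, each being $\mathcal N(0,1/p)$ with probability $p$ and zero otherwise.

**Hypothesis 6.3 (Planted sparse vector).** *For every constant $p\in(0,1)$, no randomized polynomial-time algorithm distinguishes the following two matrices with error probability $o(1)$:*

- *a standard Gaussian $n\times\lfloor n^{3/4}\rfloor$ matrix;*
- *such a matrix with its first column replaced by a $p$-sparse Gaussian vector, multiplied on the right by a uniformly random orthogonal matrix.*

Mao and Wein [MW21] prove that low-degree polynomials and a broad class of spectral methods fail at this task. Only the next theorem uses the hypothesis.

**Theorem 6.4.** *Assume Hypothesis 6.3, and let $k,s,m$ and $r\ge Ck$ be constants. No algorithm with sample access to $\mathcal D$ and running time polynomial in $t$ and the input dimensions has the following guarantee. Whenever some $r$-row CountSketch $S^*$ has $\Pr[\mathcal L(S^*,A)>t]\le0.01$, it outputs an $(m,s)$-sketch $S$ with*
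$$\Pr\Big[\mathcal L(S,A)\le10^{-5}\,\frac{r}{s\log m}\,t\Big]\ge\frac12 .$$

The proofs are in Appendix B.

## A Sketch Learning: Omitted Proofs

### A.1 Proof of Lemma 2.1 and of (2.1)

Write $P=P_S$ and $H=H(P,A)$.

**Regression.** If $H$ is singular, all three quantities are infinite. Otherwise $A\hat x=Jb$, where $J=UH^{-1}U^\top P$. The matrix $J$ is an oblique projection onto $\operatorname{col}(A)$, and $JJ^\top=UH^{-1}U^\top$. Hence $\mathcal L_F=\|J\|_F^2=\Phi_F(H)$.

Since $I-J$ vanishes on $\operatorname{col}(A)$, we have $\mathcal L_2=\|I-J\|^2$. Every projection other than $0$ and $I$ satisfies $\|I-J\|=\|J\|$, so $\mathcal L_2=\Phi_2(H)$.

**LRA, upper bound.** Let $X=U\Sigma V^\top$ have rank $k$, let $E$ be arbitrary, and put $\Pi=P_{S(X+E)}$ and $\Psi=I+X^\top PX$. If $\Pi x=0$, then $PXx=-PEx$, so $x^\top\Psi x\le(1+\|E\|^2)\|x\|^2$. Thus $\|\Psi^{1/2}(I-\Pi)\|^2\le1+\|E\|^2$, which gives $I-\Pi\preceq(1+\|E\|^2)\Psi^{-1}$.

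Since $X\Psi^{-1}X^\top=U(\Sigma^{-2}+U^\top PU)^{-1}U^\top$, we obtain
$$\|X(I-\Pi)\|_\bullet^2\le(1+\|E\|^2)\,\Phi_\bullet(\Sigma^{-2}+U^\top PU).\tag{A.1}$$
Scale $A$ so that $\sigma_{k+1}=1$, and take $X=[A]_k$. This proves the upper bound.

**LRA, lower bound.** Suppose that $DV=0$ and $DD^\top\succ0$, and let $\Pi'=P_{BV^\top+D}$. By the Woodbury identity,
$$V^\top(I-\Pi')V=I-B^\top(BB^\top+DD^\top)^{-1}B=\big(I+B^\top(DD^\top)^{-1}B\big)^{-1}.\tag{A.2}$$

Take the polar decomposition $PU\Sigma=YB$, where $B=(\Sigma U^\top PU\Sigma)^{1/2}$ and $Y$ is a partial isometry with $PY=Y$. As $d\ge2k$, there is an orthonormal $k$-frame $V'$ orthogonal to $V$. Put $E=YV'^\top$. Then $\|E\|\le1$ and $P(X+E)=Y(BV^\top+V'^\top)$.

Hence $\Pi\preceq\Pi'$ for $D=V'^\top$. By (A.2),
$$X(I-\Pi)X^\top\succeq U\Sigma(I+B^2)^{-1}\Sigma U^\top=UH^{-1}U^\top .$$

**Proof of (2.1).** Take $E=A-[A]_k$, so that $\Pi=P_{SA}$. The matrices $A(I-\Pi)$ and $A\Pi-[A\Pi]_k$ have orthogonal row spaces, and the second has norm at most $\sigma_{k+1}$. The matrices $[A]_k$ and $E$ have orthogonal column spaces, so $\|A(I-\Pi)\|^2\le(\mathcal L_2+1)\sigma_{k+1}^2$. This proves the first bound.

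For the second, $[A\Pi]_k$ is the best rank-$k$ Frobenius approximation with rows in the range of $\Pi$. Its squared error is therefore at most $\|A-[A]_k\Pi\|_F^2=\|E\|_F^2+\|[A]_k(I-\Pi)\|_F^2$. ∎

### A.2 Proof of Lemma 2.2

We may assume that $S$ has orthonormal rows. Write $X=U\Sigma V^\top$, $\Pi=P_{SA}$ and $e=\|X-\mathsf{ALG}(S,A)\|_\bullet^2$. Then $SA=BV^\top+D$, where $B=SU\Sigma+SEV$ and $D=SE(I-VV^\top)$. With probability $1-Ce^{-cd}$,
$$\|E\|\le3,\qquad\|SEV\|\le1,\qquad DD^\top\succeq I/4,\qquad\sigma_{k+1}(A)\ge\sigma_{k+1}\big(E(I-VV^\top)\big)\ge\tfrac12 .$$
In particular, $\sigma_{k+1}(A)\le3$. The matrix $[A]_k-X$ has rank at most $2k$ and norm at most 6, so $\|[A]_k-X\|_\bullet^2\le72w$.

By (A.2), $V^\top(I-\Pi)V\succeq(9I+8\Sigma U^\top P_SU\Sigma)^{-1}$. Hence
$$e\ge\|X(I-\Pi)\|_\bullet^2\ge\tfrac19\,\Phi_\bullet(\Sigma^{-2}+U^\top P_SU).$$
Every perturbed matrix in the definition of $\mathcal L(S,A)$ has the form $X+E'$ with $\|E'\|\le9$. So (A.1) and the triangle inequality give $\mathcal L(S,A)=O(e+w)$.

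Conversely,
$$X-[A\Pi]_k=(X-[A]_k)+[A]_k(I-\Pi)+([A]_k\Pi-[A\Pi]_k).$$
The last term has rank at most $2k$ and norm at most $2\sigma_{k+1}\le6$. Hence $e=O(\mathcal L(S,A)+w)$. ∎

### A.3 Proof of Lemma 4.1

Let $W=W(H)$. We claim that $\varphi(H')\le\langle W,H'\rangle$ for all $H'\succeq0$, with equality at $H'=H$. For $\bullet=2$, this is the Rayleigh principle. For $\bullet=F$, we have $\operatorname{tr}W^{1/2}=1$, so Cauchy–Schwarz gives $1\le\operatorname{tr}(WH')\operatorname{tr}(H'^{-1})$ for invertible $H'$. The singular case and the equality are immediate. Also $\|W\|_F\le\operatorname{tr}W\le1$.

Put $f_j(M)=\psi(\varphi(H(M,A_j)))$. Since $\psi$ is convex and non-increasing, $f_j$ is convex and $\nabla_j$ is a subgradient at $M_j$. Moreover, $\|\nabla_j\|_F^2\le\beta f_j(M_j)$.

Projection does not increase the distance to $M^*$, so
$$f_j(M_j)-f_j(M^*)\le\beta\big(\|M_j-M^*\|_F^2-\|M_{j+1}-M^*\|_F^2\big)+\frac{\|\nabla_j\|_F^2}{4\beta}.$$
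Summing and using $\|M^*\|_F^2\le r$ gives $\frac34\sum_jf_j(M_j)\le\sum_jf_j(M^*)+\beta r$. As $M_j$ is independent of $A_j$, we have $\mathbf Ef_j(M_j)=\mathbf EF(M_j)$. Jensen's inequality completes the proof. ∎

### A.4 Proof of Theorem 5.1

We have $sT\le3600(k^2/\delta+s)$. For sufficiently large $C_\alpha$, the assumption on $m$ therefore gives
$$\max\{1,c_\alpha\log m\}\le\ell\le\log m,\qquad m\ge sT\log^2m,\qquad m\ge1/\delta.\tag{A.3}$$

**Size of the sketch.** There are fewer than $m/2$ heavy indices. In step 4, the vector $x=y/v$ has $\|x\|\le\sqrt\ell$, and $|z_c-x_c|\le2$ for every coordinate $c$. Write $|z_c|=2n_c+1$. Then $\sum_cn_c\le(\|x\|_1+\ell)/2\le\ell$, so at most $2^\ell\binom{2\ell}{\ell}\le8^\ell$ vectors $z$ can occur.

The number of rows is thus at most $m/2+sT8^\ell\le m$. Each column has at most $s$ non-zero entries. Each rounded coordinate has variance at most 1, so
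$$\ell\le\|z\|^2\le9\ell,\qquad\mathbf E[vz\mid y]=y,\qquad\mathbf E[v^2zz^\top\mid y]\preceq yy^\top+v^2I.\tag{A.4}$$

**The decoded sketch.** Define a matrix $Z$ with $sT\ell$ rows, arranged in blocks of size $\ell$ indexed by $(a,b)$. It has one column $Z_i$ for each light $i$. In each layer $a$, this column equals $vz$ in the block chosen in step 4, and is zero in the other blocks.

The $c$-th row of block $(a,b)$ of $Z$ is $\sum_zz_c\,S_{(a,b,z)}$, where $S_{(a,b,z)}$ is the corresponding row of $S$. *Every row of $Z$ therefore lies in the row space of the light part of $S$.* It suffices to bound $Z$ from below on a fixed subspace, and from above in norm. In the next two lemmas, $Q$ and $M$ are restricted to the light indices.

**Lemma A.1.** *For a fixed subspace of dimension at most $k$, with probability at least $1-\delta$, every vector $u$ in it satisfies $\|Zu\|^2\ge\frac{s\ell}{2T}\|Qu\|^2$.*

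*Proof.* Let $\Gamma$ be $Z^\top Z$ with its $i$-th diagonal entry replaced by $s\ell\tau_i$. By (A.4) and $v^2\ge\tau_i$, we have $Z^\top Z\succeq\Gamma$. For $i\ne j$, we have $\mathbf E\langle Z_i,Z_j\rangle=s\ell M_{ij}/T$. Thus
$$\mathbf E\,\Gamma=s\ell K,\qquad K=(1-1/T)\operatorname{diag}(\tau)+M/T\succ0 .$$

Fix $u,u'$ with $u^\top Ku=u'^\top Ku'=1$. Since $T\ge2$, both vectors satisfy
$$\|Qu\|^2\le T,\qquad\sum_i\tau_iu_i^2\le2.\tag{A.5}$$
We will show that $\operatorname{Var}(u^\top\Gamma u')\le900s\ell^2/T$. The layers are independent, so we consider one layer and drop the index $a$.

Conditional on the Gaussian matrices, the columns $Z_i$ are independent, with means $\mu_i=T^{-1}(G_bq_i)_{b\in[T]}$. Put $\xi_i=Z_i-\mu_i$. The conditional second moment $\Xi_i$ of $Z_i$ is block diagonal. By (A.4), its $b$-th block has trace, and hence norm, at most $\omega_{b,i}/T$, where
$$\omega_{b,i}=2\|G_bq_i\|^2+\ell\tau_i .$$
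For every vector $p$, we have $\mathbf E\|G_bp\|^4\le3\ell^2\|p\|^4$. In particular, $\mathbf E\,\omega_{b,i}^2\le17\ell^2\tau_i^2$.

Expand $\sum_{i\ne j}u_iu'_j\langle Z_i,Z_j\rangle$ into four terms.

*The term $O_0=\sum_{i\ne j}u_iu_j'\langle\mu_i,\mu_j\rangle$.* It equals $T^{-2}\sum_gg^\top Bg$. The sum is over the $T\ell$ independent Gaussian rows $g$, and $B$ is the symmetric part of $(Qu)(Qu')^\top-\sum_iu_iu_i'q_iq_i^\top$. By (A.5), $\|B\|_F\le T+2\le2T$. Therefore
$$\operatorname{Var}O_0=2\ell T^{-3}\|B\|_F^2\le8\ell/T .$$

*The term $O_1=\sum_ju_j'\langle\sum_{i\ne j}u_i\mu_i,\xi_j\rangle$.* Let $p_j=Qu-u_jq_j$, so that $\|p_j\|^2\le2T+4\le4T$. The summands are conditionally independent and centered. By Cauchy–Schwarz,
$$\mathbf E\,O_1^2\le\sum_ju_j'^2\,T^{-3}\sum_b\mathbf E\big[\omega_{b,j}\|G_bp_j\|^2\big]\le\sum_ju_j'^2\,T^{-2}\sqrt{51}\,\ell^2\tau_j\cdot4T\le58\ell^2/T .$$
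The term with the roles of $u$ and $u'$ exchanged obeys the same bound.

*The term $O_2=\sum_{i<j}(u_iu_j'+u_ju_i')\langle\xi_i,\xi_j\rangle$.* Its summands are centered and uncorrelated. Also,
$$\mathbf E\langle\xi_i,\xi_j\rangle^2\le\mathbf E\operatorname{tr}(\Xi_i\Xi_j)\le T^{-2}\sum_b\mathbf E\,\omega_{b,i}\omega_{b,j}\le17\ell^2\tau_i\tau_j/T .$$
By (A.5), $\mathbf E\,O_2^2\le136\ell^2/T$.

The standard deviation for one layer is thus at most $(\sqrt8+2\sqrt{58}+\sqrt{136})\,\ell/\sqrt T\le30\ell/\sqrt T$. This proves the variance bound.

Now let $Y$ be a basis of the subspace with $Y^\top KY=I$. Then
$$\mathbf E\,\big\|Y^\top\Gamma Y/(s\ell)-I\big\|_F^2\le\frac{900k^2}{sT}\le\frac\delta4 .$$
By Markov's inequality, with probability at least $1-\delta$ we have $\Gamma\succeq s\ell K/2$ on the subspace. Finally, $K\succeq M/T$. ∎

**Lemma A.2.** *With probability at least $1-3\delta$, we have $\|Z\|^2\le C(r+s\log m)/T$.*

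*Proof.* Let $\mathbf G$ be the vertical concatenation of all the $G_{a,b}$, and let $x=\sqrt{2\log(m/\delta)}$. Recall that $\|Q\|\le1$ and $\|Q\|_F^2\le r$. With probability at least $1-\delta$,
$$\|\mathbf GQ\|\le\sqrt r+\sqrt{sT\ell}+x,\qquad\max_{a,b}\|G_{a,b}Q\|\le\sqrt r+\sqrt\ell+x .$$

Given $\mathbf G$, the layers of each column are independent. By (A.4), $\sum_i\mathbf E[Z_iZ_i^\top\mid\mathbf G]$ is at most $T^{-2}\mathbf GQQ^\top\mathbf G^\top$ plus a block diagonal matrix. Its $(a,b)$ block is
$$T^{-1}\Big(G_{a,b}QQ^\top G_{a,b}^\top+\big(r+\|G_{a,b}Q\|_F^2/\ell\big)I\Big),$$
which has norm at most $(2\|G_{a,b}Q\|^2+r)/T$. On the event above, (A.3) gives
$$\Big\|\sum_i\mathbf E[Z_iZ_i^\top\mid\mathbf G]\Big\|\le C(r+s\log m)/T.\tag{A.6}$$

Next we bound the columns, without a dependence on $n$. By (A.4), $\|Z_i\|^2\le9\tau_i(s\ell+\chi_i)$, where $\chi_i$ is unconditionally chi-squared with $s\ell$ degrees of freedom. Put $B=4(s\ell+\log(m/\delta))$. Since $\nu/\tau_i\ge1$ and $B\ge4$,
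$$\Pr[\tau_i\chi_i>\nu B]\le2^{s\ell/2}e^{-\nu B/(4\tau_i)}\le2^{s\ell/2}e^{-B/4}\,\frac{\tau_i}\nu\le\frac\delta m\cdot\frac{\tau_i}\nu .$$
These probabilities sum to at most $\delta/2$. Outside this failure event, every column satisfies
$$\|Z_i\|^2\le L:=9\nu(s\ell+B)=O\big(rs\log(m)/m\big).$$

Apply (A.6) and (2.2), conditionally on $\mathbf G$, to the matrices $Z_iZ_i^\top\mathbf 1\{\|Z_i\|^2\le L\}$. Truncation only decreases their means. The additive term is $L\log(sT\ell/\delta)=O(rs\log^2(m)/m)$, which is $O(r/T)$ by (A.3). ∎

**Completing the proof.** Split $u\in\operatorname{col}(U)$ into its heavy part $u_{\rm h}$ and its light part $u_{\rm l}$. The remaining coordinates have $q_i=0$. The light parts form a fixed subspace of dimension at most $k$.

The heavy and light rows of $S$ have disjoint supports, and $P_Z\succeq Z^\top Z/\|Z\|^2$. By the two lemmas, with probability at least $1-4\delta$, all such $u$ satisfy
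$$\|P_Su\|^2\ge\|u_{\rm h}\|^2+\frac{\|Zu_{\rm l}\|^2}{\|Z\|^2}\ge\|Qu_{\rm h}\|^2+\frac{c\,s\ell}{r+s\log m}\|Qu_{\rm l}\|^2\ge\frac{c_\alpha}\rho\|Qu\|^2 .$$
Since $\|Qu\|^2=u^\top Mu$, the theorem follows. ∎

### A.5 Proof of Theorem 3.1

Run Algorithm 1, and then run Algorithm 2 on $\bar M$ with failure parameter $\delta/8$. Write $\bar\Phi=\Phi(H(\bar M,A))$, and let $\gamma=c_\alpha/\rho\le1$.

Condition on the training samples and on $A$. By Theorem 5.1, with probability at least $1-\delta/2$ we have $H(P_S,A)\succeq\gamma H(\bar M,A)$. Lemma 2.1 then gives
$$\mathcal L(S,A)\le2\bar\Phi/\gamma.\tag{A.7}$$
We apply Lemma 4.1 with $M^*=P_{S^*}$, using $\Phi(H(M^*,A))\le\mathcal L(S^*,A)$.

*First guarantee.* Take $\psi(x)=(1-tx)_+^2$ and $\beta=4t^2$. Then $F(M^*)\le\Pr[\mathcal L(S^*,A)>t]$. If $\bar\Phi>8t$, then $\psi(1/\bar\Phi)>49/64$. Hence
$$\Pr[\bar\Phi>8t]\le\frac{64}{49}\cdot\frac43\Big(F(M^*)+\frac\delta4\Big)\le2\Pr[\mathcal L(S^*,A)>t]+\frac\delta2 .$$
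Outside this event and the failure of (A.7), we have $\mathcal L(S,A)\le16t/\gamma$.

*Second guarantee.* Take $\psi(x)=1/x$ for $x\ge1/t$, and $\psi(x)=2t-t^2x$ otherwise. This function is admissible with $\beta=t^3$, and
$$\min\{1/x,t\}\le\psi(x)\le2\min\{1/x,t\}.$$
Lemma 4.1 gives
$$\mathbf E\min\{\bar\Phi,t\}\le\tfrac43\big(2\,\mathbf E\min\{\mathcal L(S^*,A),t\}+\delta t/16\big).$$
By (A.7), $\mathbf E\min\{\mathcal L(S,A),t\}\le(2/\gamma)\,\mathbf E\min\{\bar\Phi,t\}+\delta t/2$. ∎

## B Lower Bounds: Omitted Proofs

### B.1 Proof of Lemma 6.1

Let $\mathcal E$ be the column span of a standard Gaussian matrix $G\in\mathbb R^{n\times R}$ with rows $g_i$. Except with probability $e^{-n/32}$, we have $G^\top G\succeq nI/4$. Then $\operatorname{tr}(P_SP_{\mathcal E})\le4\|P_SG\|_F^2/n$ for every $S$.

There are $\kappa=\binom ms\le m^s$ subsets of $[m]$ of size $s$. Label each column $i$ of $S$ by such a subset $\pi(i)$ containing its support. Write $P_SG=S^\top Y$. The $i$-th row of $P_SG$ lies in the span $F_{\pi(i)}$ of the $s$ rows of $Y$ indexed by $\pi(i)$. Since $\|P_SG\|_F^2=\langle G,P_SG\rangle$, Cauchy–Schwarz gives
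$$\|P_SG\|_F\le f_\pi(G):=\sup_{\dim F_1,\dots,\dim F_\kappa\le s}\Big(\sum_i\|\operatorname{proj}_{F_{\pi(i)}}g_i\|^2\Big)^{1/2}.$$

For fixed $\pi$, the function $f_\pi$ is 1-Lipschitz. Let $G_a$ consist of the $n_a$ rows of $G$ with label $a$. Then
$$\mathbf Ef_\pi^2\le s\sum_a\mathbf E\|G_a\|^2\le s\sum_a(2n_a+3R)\le3sn .$$
Take a union bound over the $\kappa^n$ labelings. Except with probability $e^{-n}$, all of them satisfy $f_\pi\le\sqrt{3sn}+\sqrt{2n(1+\log\kappa)}$. Hence
$$\operatorname{tr}(P_SP_{\mathcal E})\le40s+16s\log m\le80s\log m .$$
If the positions are fixed in advance, only one labeling is needed and the term $\log\kappa$ disappears. ∎

### B.2 Proof of Theorem 6.2

A sketch with row space $\mathcal E$ has $H\succeq I$, so its loss is at most $2w$.

For any $S$, put $\theta=\operatorname{tr}(P_SP_{\mathcal E})/\dim\mathcal E$. Under $\mathcal D_{\mathcal E}$, we have $\Lambda\preceq I/n$ and $\mathbf E\operatorname{tr}(U^\top P_SU)=k\theta$. Also $\Phi(H)\ge wk/\operatorname{tr}H$. By Markov's inequality and Lemma 2.1,
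$$\Pr_A\Big[\mathcal L(S,A)\ge\frac w{1/n+10\theta}\Big]\ge0.9.\tag{B.1}$$

Items 1 and 2 follow from Lemma 6.1 with $R=r$.

For item 3, with probability $1-O(1/n)$ we have $\max_i(P_{\mathcal E})_{ii}\le4\max_i\|g_i\|^2/n=O((r+\log n)/n)$. Since $P_S$ is a coordinate projection of rank at most $m$, this gives $\theta=O(m\log(n)/n)$.

Finally, a sketch independent of $\mathcal E$ has $\mathbf E\theta\le m/n$. Thus $\theta\le10m/n$ with probability at least $0.9$, and (B.1) applies. ∎

For LRA, these bounds also hold for the spectral error on the unperturbed input. Indeed, (A.2) with $X=[\sqrt n\,U,\ 0]$ gives $\|A-\mathsf{ALG}(S,A)\|\ge\Phi_2(I/n+U^\top P_SU)^{1/2}-1$, while $\sigma_{k+1}(A)=1$.

### B.3 Proof of Theorem 6.4

Suppose that such a learner exists. Consider the following test on an $n\times R$ matrix with $R=n^{3/4+o(1)}$ and column span $\mathcal E$. Run the learner on samples from $\mathcal D_{\mathcal E}$, with $t=96wR/r$. Accept if it returns, within its time bound, an $(m,s)$-sketch with $\operatorname{tr}(P_SP_{\mathcal E})>80s\log m$.

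Let $a_j$ be the acceptance probability when $j$ columns are $(1/r)$-sparse Gaussian and the others are standard Gaussian, all independent. Lemma 6.1 gives $a_0=o(1)$.

**With $r$ planted columns, a good CountSketch exists.** Call these columns $x_1,\dots,x_r$. Let $x_j'$ be $x_j$ restricted to the coordinates on which all the other $x_l$ vanish. The $x_j'$ have disjoint supports, so they are the rows of a CountSketch $S^*$. We have $\langle x_j',x_j\rangle=\|x_j'\|^2$, and $\langle x_j',x_l\rangle=0$ for $l\ne j$.

By the law of large numbers, the Gram matrix of the $x_j/\sqrt n$ tends to $I$, and $\|x_j'\|^2/n\to(1-1/r)^{r-1}>1/e$. With probability $1-o(1)$, therefore, $\|P_{S^*}x\|^2\ge\|x\|^2/3$ on the span of $x_1,\dots,x_r$. The compression of $P_{S^*}$ to $\mathcal E$ then has $r$ eigenvalues at least $1/3$.

In an eigenbasis of this compression, write $U=G(G^\top G)^{-1/2}$, where $G\in\mathbb R^{R\times k}$ is Gaussian. Let $G_1$ consist of the rows of $G$ for these $r$ eigenvalues. Since $r\ge Ck$, with probability at least $0.99$,
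$$\lambda_{\min}(U^\top P_{S^*}U)\ge\frac{\sigma_{\min}(G_1)^2}{3\|G\|^2}\ge\frac r{48R}.$$
In that case $\mathcal L(S^*,A)\le t$ by Lemma 2.1. So the learner's guarantee applies.

**The test then accepts with constant probability.** If the test rejects a returned sketch $S$, then (B.1) shows that, with probability at least $0.9$ over $A$,
$$\mathcal L(S,A)\ge\frac{wR}{801\,s\log m}>10^{-5}\,\frac r{s\log m}\,t .$$
The learner succeeds with probability at least $1/2$, so $a_r\ge0.4-o(1)$.

**Reduction to one planted column.** For large $n$, some $j<r$ has $a_{j+1}-a_j\ge1/(3r)$. By simulation, we can estimate all the $a_j$ to within $1/(100r)$ in polynomial time, with failure probability $o(1)$. This finds an index $j$ with gap at least $1/(4r)$.

Given an instance of Hypothesis 6.3 with $n_0$ rows, split it into $\lfloor\log n_0\rfloor$ disjoint blocks of $n=\lfloor n_0/\log n_0\rfloor$ rows each. To each block, append $j$ fresh $(1/r)$-sparse Gaussian columns and $r-1-j$ fresh standard Gaussian columns. Then run the test on each block.

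The test depends only on the column span, so the hidden rotation has no effect and the outcomes are independent. Each block is accepted with probability $a_j$ in the null case and $a_{j+1}$ in the planted case. Comparing the acceptance frequency with the midpoint of the two estimates distinguishes the cases with error $o(1)$. This contradicts Hypothesis 6.3 with $p=1/r$. ∎
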